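# Characterizing When the Simplex Method Converges for All Data in Infinite Linear Programs

Claude

*Autonomous unpublished manuscript*

Known convergence results for the Simplex method in countably infinite linear programs give only sufficient conditions. For constraint matrices with summable rows, we find a condition that is necessary and sufficient for convergence in value from every extreme point, for all feasible right-hand sides, uniformly bounded variables and summable costs. When it fails, some instance and starting point defeat every pivot rule. We also determine the integer matrices with finitely supported rows whose extreme points are basic, in the space of all real sequences, for all integer data. The convergence criterion is applied to infinite networks and Markov decision processes.

## 1. Introduction

We study the Simplex method for Countably Infinite Linear Programs (CILPs), which have countably many variables and equality constraints. They arise in infinite horizon planning, network flows and dynamic programming [1,5].

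In a finite linear program with bounded variables, an optimum can be reached from any extreme point by improving moves along edges. Ghate and Smith [6], generalizing work on networks [12], examined a first obstacle to extending this to CILPs: an extreme point need not be a Basic Feasible Solution (BFS). They showed that it is one if its positive components are bounded away from zero, a property called Strictly Positive Support (SPS).

Convergent Simplex methods are now known for classes of networks with integer data [14] or pure supplies [13], and for Markov decision processes [7,9]. The method of [5] applies more widely but need not follow edges. The general methods of [4,15] assume, among other things, nondegeneracy and a form of SPS. To our knowledge, no exact condition for convergence has been found. Example 1 shows that some condition is needed even when the method starts from a BFS.

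**Example 1** Fix $0<\eta<1$, and maximize the first of a sequence of production rates subject to

$$r_n-r_{n+1}=d_n,\qquad 0\le r_n\le 1,\qquad |d_n|\le \eta 2^{-n},\qquad n=1,2,\dots$$

The origin is a BFS and the optimal value is 1. Consider an edge leaving a finitely supported point. If its midpoint had infinitely many positive rates, all but finitely many of them could be perturbed independently in both directions, which is impossible on an edge. Thus every point reached from the origin along edges is finitely supported, and has $r_1=\sum_n d_n\le\eta$.

The difficulty is that the direction $r=(1,1,\dots)$, $d=0$ cannot be split into finite pieces without cancellation. We show that, once proportional variables are identified, this is the only obstruction and it always causes failure for some data. Our results are as follows.

(i) For a matrix with summable rows, the Simplex method converges on all instances with uniformly bounded variables and summable costs if and only if the null space has a property that we call Finite Conformal Decomposition (Theorem 2.4). No nondegeneracy, integrality or SPS is assumed. If the property fails, then for each $\eta>0$ some instance has an extreme point from which no sequence of pivots, improving or not, closes more than a fraction $\eta$ of the optimality gap.

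(ii) We characterize the matrices with summable rows whose extreme points are basic in all such instances, and show that this property does not suffice for convergence. If the rows are finitely supported and arbitrary real bounds are allowed, convergence for all data holds only for products of finite programs, up to proportional variables.

(iii) For an integer matrix with finitely supported rows, extreme points are basic in $R^\infty$ for all integer data if and only if one integer scaling of the variables makes all of them integral (Theorem 3.1). In this setting SPS is therefore necessary up to scaling.

(iv) The last section gives an exact cut criterion for connected networks in which every arc lies on a cycle, and shows how bounds on the variables can destroy convergence for Markov decision processes.

Our conditions concern families of instances. An individual instance can be well behaved when they fail, as in [7,9,13,14].

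## 2. Characterization of convergence

Let $A$ be a matrix whose rows are in $l_1$, and let $N=\{z\in l_\infty:Az=0\}$. An *instance* is a feasible problem

$$\min\ \sum_{j\ge1} c_j(x_j-l_j)\quad\text{subject to}\quad Ax=b,\quad l\le x\le u,\tag{1}$$

where $l,u\in l_\infty$ and $\sum_j|c_j|(u_j-l_j)<\infty$. Inequalities, absolute values and limits of vectors are componentwise. By dominated convergence the feasible region is compact and the cost is continuous. Translating by a feasible point puts the region in the form $P(l,u)=\{y\in N:l\le y\le u\}$.

**Definition 2.1.** Two distinct extreme points are *adjacent* if the segment joining them is a face, called an *edge*. A *pivot* is a move between adjacent extreme points. The Simplex method *converges* on an instance if, from every extreme point, there is a sequence of pivots along which the cost strictly decreases and reaches or tends to the optimal value.

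A pivot may change infinitely many variables, and no computational restriction is placed on its choice.

**Definition 2.2.** A *weight* is a vector $0\le w\in l_\infty$. The *section* $N[w]$ is the subspace $\{z\in N:|z|\le Cw\text{ for some }C\}$. For an index set $J$, $N_J[w]$ is the section $\{z\in N[w]:z_J=0\}$.

Let $s(x)=\min(x-l,u-x)$ be the slack of a feasible $x$. Then $N[s(x)]$ consists of the directions in which $x$ can move both ways, so $x$ is extreme if and only if $N[s(x)]=\{0\}$ (compare [1,6]). If $m$ is the midpoint of an edge $[x,y]$, then

$$N[s(m)]=R(y-x),\qquad s(m)\ge s(x)/2,\qquad s(m)\ge|y-x|/2.\tag{2}$$

As in [6], $x$ is a *BFS* if no nonzero vector of $N$ is supported within the support of $s(x)$.

**Definition 2.3.** Let $L$ be a subspace of $R^\infty$. Indices $i,j$ are *tied* in $L$ if the functionals $z_i,z_j$ are nonzero and proportional on $L$. The equivalence classes are the *classes* of $L$. A vector of $L$ is *short* if its support meets finitely many classes.

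A vector $y$ *conforms* to $z$ if each $y_j$ lies between $0$ and $z_j$. A finite or countable sum $z=\sum_k g^k$ is *conformal* if each $g^k$ conforms to $z$. We say that $L$ has *Finite Conformal Decomposition* (FCD) if each of its vectors is a conformal sum of short vectors of $L$.

If all classes are finite, short means finitely supported. Conformal sums are a standard tool in finite dimensions [11]. Our main result is the following.

**Theorem 2.4.** For a matrix $A$ with rows in $l_1$, the following are equivalent.

(a) $N$ has FCD.

(b) The Simplex method converges on every instance.

(c) In every instance, every nonoptimal extreme point has an adjacent extreme point of lower cost.

(d) In every instance with finitely supported $c$, finite sequences of pivots from any extreme point, improving or not, attain costs arbitrarily close to the optimal value.

If these fail, then for every $\eta\in(0,1)$ there is an instance with finitely supported $c$ and a nonoptimal extreme point from which no finite sequence of pivots closes more than a fraction $\eta$ of the optimality gap.

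We begin with sufficiency. Like [5], the proof solves a growing sequence of finite programs. Here they are faces of the feasible region.

**Proposition 2.5.** Suppose an instance has feasible region $P$, and $P-P$ lies in a subspace $L\subseteq N$ with FCD. Then the Simplex method converges on this instance.

*Proof.* Translate the starting extreme point to $0$, so that $P\subseteq L$. Number the classes of $L$ and choose an index $j_m$ in class $m$. On $L$, the bounds on this class amount to $y_{j_m}\in I_m$ for a closed interval $I_m$ containing $0$. Call $m$ blocked if $0$ is an endpoint of $I_m$, and put

$$V_n=\{z\in L:z_{j_m}=0\text{ for all blocked }m>n\}.$$

A vector of $L$ that conforms to a member of $V_n$ lies in $V_n$. A short vector of $V_0$ is a direction in which $0$ can move both ways, so it is zero. FCD gives $V_0=\{0\}$, and hence $\dim V_n\le n$.

The short vectors of $V_n$ span a dense subspace, so finitely many of them span $V_n$. Thus only finitely many classes are nonzero on $V_n$, and $F_n=P\cap V_n$ is a polytope. It is a face of $P$ because it fixes variables at endpoints of their intervals.

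Apply the finite Simplex method on $F_1$, continue from its optimum on $F_2$, and so on. Each move is an improving pivot of $P$. For $y\in P$, the partial sums of a conformal decomposition into short vectors conform to $y$, and so lie in $\bigcup_nF_n$. This union is therefore dense in $P$, and the costs reach or tend to the optimal value. $\square$

Two general lemmas prepare the converse. The second is a variant of an argument of Erdős and Straus [3].

**Lemma 2.6.** Let $\mathcal C\subseteq N$. If every nonzero $z\in N$ has a nonzero member of $\mathcal C$ conforming to it, then every $z\in N$ is a conformal sum of members of $\mathcal C$.

*Proof.* Let $\mu(y)=\sum_j2^{-j}|y_j|$. Repeatedly subtract a member $g^k$ of $\mathcal C$ that conforms to the current remainder and has at least half the supremum of $\mu$ among such members. Then $\sum_k\mu(g^k)\le\mu(z)$. Unless the process ends at zero, the remainders tend to a vector of $N$ conforming to all of them. If a nonzero $g\in\mathcal C$ conformed to this limit, we would have $\mu(g^k)\ge\mu(g)/2$ for all $k$. Hence the limit is zero. $\square$

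**Lemma 2.7.** Let $v^0,v^1,\dots$ be weights with $N[v^0+\dots+v^k]=\{0\}$ for all $k$. There are $\delta_k>0$ such that, whenever $0\le\epsilon_k\le\delta_k$, the vector $w=v^0+\sum_{k\ge1}\epsilon_kv^k$ is a weight with $N[w]=\{0\}$.

*Proof.* For fixed $k$, the compact sets $\{z\in N:|z|\le v^0+\dots+v^k+\gamma\mathbf 1\}$ decrease to $\{0\}$ as $\gamma\downarrow0$. Choose $\gamma=\gamma_k>0$ so that all members satisfy $|z_j|\le1/(k+1)$ for $j\le k$. Choose $\delta_m\le1$ with $\delta_m\|v^m\|_\infty\le2^{-m}\min_{k<m}\gamma_k$. Then $w\le v^0+\dots+v^k+\gamma_k\mathbf 1$ for every $k$, so $z\in N$ and $|z|\le w$ imply $z=0$. $\square$

This already determines when the characterization sought in [6] holds for all data.

**Proposition 2.8.** Every extreme point of every instance is a BFS if and only if the support of each nonzero vector of $N$ contains the support of a nonzero, finitely supported vector of $N$.

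*Proof.* Under this condition, if $x$ is not a BFS then some nonzero, finitely supported null vector is supported where $s(x)>0$. It lies in $N[s(x)]$, so $x$ is not extreme.

Conversely, let $S$ be a support that violates the condition. Applying Lemma 2.7 to the unit vectors indexed by $S$ gives a weight $w$ with support $S$ and $N[w]=\{0\}$. Then $0$ is an extreme point of $P(-w,w)$ but not a BFS. $\square$

**Example 2** Consider the equations $x_0=\frac1n\sum_{k=1}^nx_{n,k}$ for $n\ge1$. Every nonzero bounded null vector has two nonzero entries in some block $n$. By Proposition 2.8, extreme points are basic for all data. Yet with $0\le x\le1$ the origin has no adjacent extreme point: for any other feasible $y$, the point $y/2$ has two entries with positive slack in infinitely many blocks.

To prove necessity in Theorem 2.4, we use a weak hypothesis implied by each of (b), (c) and (d).

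**(R)** In every instance with finitely supported $c$, each nonoptimal extreme point is joined by finitely many pivots to one of lower cost.

**Lemma 2.9.** Under (R), every finite-dimensional section has finitely many classes.

*Proof.* Let $V=N[w]$ be a counterexample of least dimension. Its classes are infinitely many points spanning the projective space of $V^*$. The classes of the section $\{z\in V:z_j=0\}$ correspond to the lines joining the point of $j$ to the other points.

Suppose $\dim V\ge3$. By minimality each point lies on finitely many such lines. Applying this to two points shows that all but finitely many points lie on the line through those two. A point off that line then lies on infinitely many joining lines, a contradiction. Hence $\dim V=2$.

Give $V$ an inner product and write $z_j=\langle a_j,z\rangle$. The weight $\rho_j=\|a_j\|$ is at most a multiple of $w$. Thus $P=P(-\rho,\rho)$ is the subset of $V$ defined by $|\langle a_j/\rho_j,z\rangle|\le1$ for $\rho_j>0$. It is symmetric and contains the unit disc. Choose orthonormal coordinates $(\alpha,\beta)$ in which a sequence of the unit normals has the form $(\sin\theta,\cos\theta)$ with $\theta\downarrow0$, $\theta>0$. Then $\beta\le1$ on $P$, and $(\alpha,1)\notin P$ for $\alpha>0$. So $p=(0,1)$ is extreme.

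A segment from $p$ to a feasible point with $\alpha>0$, or to $-p$, enters the open disc and is not an edge. By symmetry, $-p$ is extreme and has no neighbor with $\alpha<0$. An edge can meet the line $\alpha=0$ only at $\pm p$, and only as an endpoint. Consequently all points reached from $p$ have $\alpha\le0$, although $(1,0)\in P$. Since $\alpha$ is a combination of two variables on $V$, this contradicts (R). $\square$

The next lemma enlarges a finite-dimensional section by one dimension, in a way detected by a given linear form.

**Lemma 2.10.** Assume (R). Let $w=|h^0|+\dots+|h^{k-1}|$ with all $h^m\in N$, and let $J$ be finite with $N_J[w]=\{0\}$. Let $f$ be a finitely supported linear form, and suppose $h\in N$ has $h_J=0$ and $f(h)>0$. Then there is $e\in N$ such that

$$f(e)\ne0,\qquad N_J[w+|e|]=Re,\qquad e_j\ne0=w_j\ \text{ for some }j.$$

*Proof.* Let $S$ be the support of $w$, and let $h^\pm$ be the positive and negative parts of $h$. For $i\in S\setminus J$ set

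$$u_i=w_i\big(\lceil h_i^+/w_i\rceil+1-2^{-i}\big),\qquad l_i=-w_i\big(\lceil h_i^-/w_i\rceil+1-2^{-i}\big).$$

For all other $i$ set $u_i=h_i^+$ and $l_i=-h_i^-$. Then $l,u\in l_\infty$ and $h\in P(l,u)$. Also $s(0)\le w$ and $s(0)_J=0$, so $0$ is extreme. By (R), a finite sequence of pivots leads from $0$ to a point where $f>0$.

Call $y$ tame if $y_i/w_i$ takes finitely many values on $S$. For a tame feasible $x$, there are $\gamma>0$ and a finite set $F$ such that $s(x)\ge\gamma w$ outside $F$. Indeed, suppose $x_i/w_i=a$ with $i\in S\setminus J$. The integer $u_i/w_i+2^{-i}$ exceeds $a$, so

$$(u_i-x_i)/w_i\ge\lfloor a\rfloor+1-a-2^{-i}.$$

This is bounded away from zero for large $i$. The lower bounds are treated in the same way.

Consider a pivot from such an $x$ to $x+d$. By (2), $N_F[w+|d|]\subseteq Rd$, so $W=N[w+|d|]$ is finite-dimensional. By Lemma 2.9 it has finitely many classes. Since all $h^m$ lie in $W$, each class lies inside or outside $S$. On each class inside $S$, the ratio $|z_i|/w_i$ is constant for any given $z\in W$. Thus all vectors of $W$ are tame, and so is $x+d$.

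By induction this applies to every pivot of the sequence. Fix one with $f(d)\ne0$, and let $W'=N_J[w+|d|]$, which contains $d$. A vector of $W'$ that vanishes outside $S$ lies in $N_J[w]$ by tameness, and so is zero.

Choose $e\in W'$ with $f(e)\ne0$ whose support meets as few classes of $W$ outside $S$ as possible. If $N_J[w+|e|]\subseteq W'$ were larger than $Re$, it would contain some $z\ne0$ with $f(z)=0$. Outside $S$, this $z$ is nonzero and supported within the support of $e$. Subtracting a suitable multiple of $z$ from $e$ would contradict the choice of $e$. $\square$

We can now reproduce the behavior of Example 1 inside a general matrix.

**Proposition 2.11.** Suppose (R) holds and $N$ lacks FCD. Let $\eta\in(0,1)$. Then there are a region $P=P(l,u)$ with extreme point $0$ and an index $j_0$ such that $\max_Py_{j_0}=1$, while $y_{j_0}\le\eta$ at every point reached from $0$ by finitely many pivots. Moreover, (c) fails on $P$ for some admissible cost.

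*Proof. Step 1: an indecomposable direction.* For $0\ne h\in N$, the region $P(-h^-,h^+)$ contains $h$ and has $0$ as an extreme point. By (R), $0$ has a neighbor $g$. This $g$ conforms to $h$, and $N[|g|]=Rg$ by (2). By Lemma 2.6, every null vector is a conformal sum of vectors with this property. Since FCD fails, we may fix one such $g$ that is not short. Scale it so that $g_{j_0}=1$ for some $j_0$.

Let $S_0$ be an infinite set of pairwise untied indices in the support of $g$. For $i\in S_0$ write $q_i(y)=y_i/g_i$.

*Step 2: a chain of sections.* Starting with $h^0=g$, we construct vectors $h^k$, indices $j_k$ and infinite sets $S_0\supset S_1\supset\cdots$ such that, for each $k$:

- $V_k=\operatorname{span}(h^0,\dots,h^k)$ equals $N[|h^0|+\dots+|h^k|]$;
- $h^m_{j_n}$ is $1$ if $m=n$ and $0$ otherwise, for $m,n\le k$;
- the forms $q_i$, $i\in S_k$, agree on $V_k$.

Given stage $k-1$, take distinct $i,i'\in S_{k-1}$. The form $f=q_i-q_{i'}$ vanishes on $V_{k-1}$, but not on $N$. Choose $h\in N$ with $f(h)>0$, and subtract a vector of $V_{k-1}$ so that $h$ vanishes on $J=\{j_0,\dots,j_{k-1}\}$. Take $e$ and $j$ from Lemma 2.10, and put $j_k=j$ and $h^k=e/e_j$. The second property is immediate. The first follows by subtracting from any vector of the enlarged section the vector of $V_{k-1}$ that matches it on $J$.

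By Lemma 2.9, some infinite $S_k\subseteq S_{k-1}$ lies in one class of $V_k$. Its forms are proportional on $V_k$ and equal at $g$, so they agree on $V_k$. Let $\lambda_k$ be their common value at $h^k$. Since $f(h^k)\ne0$, one of $i,i'$, which we call $i_k$, has $q_{i_k}(h^k)\ne\lambda_k$.

For $n,k\ge1$ put $H^k=h^k-\lambda_kg$ and $m_{nk}=q_{i_n}(H^k)$. Since $i_n\in S_k$ for $n>k$,

$$m_{kk}\ne0,\qquad m_{nk}=0\quad(n>k).\tag{3}$$

*Step 3: the instance.* Let $J_\infty=\{j_0,j_1,\dots\}$. Lemma 2.7 applies to the weights $|g|,|H^1|,|H^2|,\dots$ with their entries in $J_\infty$ set to zero. We may therefore choose $\epsilon_k>0$ successively so small that $w=|g|+\sum_k\epsilon_k|H^k|$ satisfies $N_{J_\infty}[w]=\{0\}$ and

$$\sum_k\epsilon_k\|H^k\|_\infty\le\eta,\qquad |m_{nn}|\epsilon_n\to0,\qquad\sum_{k>n}|m_{nk}|\epsilon_k\le\tfrac12|m_{nn}|\epsilon_n.\tag{4}$$

In particular $\sum_k|\lambda_k|\epsilon_k\le\eta$, because $H^k_{j_0}=-\lambda_k$. Also $w_{j_k}=\epsilon_k$ for $k\ge1$. Every $y\in N[w]$ now has the representation

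$$y=tg+\sum_{k\ge1}\xi_kH^k,\qquad\xi_k=y_{j_k},\qquad t=y_{j_0}+\sum_k\lambda_k\xi_k,$$

since the difference of the two sides lies in $N_{J_\infty}[w]$. By (3), $q_{i_n}(y)=t+\sigma_n$, where $\sigma_n=\sum_{k\ge n}m_{nk}\xi_k$.

Let $P$ consist of the $y\in N$ with $|y|\le2w$ and

$$|\xi_k|\le\epsilon_k,\qquad t+\sigma_n\ge0,\qquad t-\sum_k\lambda_k\xi_k\le1\qquad(k,n\ge1).\tag{5}$$

These are bounds on the single variables $y_{j_k}$, $y_{i_n}$ and $y_{j_0}$, so $P$ has the form $P(l,u)$. It contains $0$ and $g$. By (4), any solution of (5) has $\sigma_n\to0$, hence $0\le t\le1+\eta$, and hence $|y|\le2w$. Thus (5) alone describes $P$ in the coordinates $(t,\xi)$.

On $P$ we have, for each $p$,

$$\sigma_n=0\ \text{ for all }n\ge p\quad\Longrightarrow\quad\xi_n=0\ \text{ for all }n\ge p.\tag{6}$$

Indeed, $M=\sup_{n\ge p}|\xi_n|/\epsilon_n$ then satisfies $M\le M/2$ by (4). If $\pm y\in P$, then $t=0$ and all $\sigma_n=0$, so $y=0$. Hence $0$ is extreme.

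*Step 4: confinement.* Let $Z$ be the space of vectors with $t=0$ and finitely supported $\xi$. By (3), for each $k$ there is $d^k\in Z$ with $\sigma_k=1$ and all other $\sigma_n=0$.

Consider an edge with an endpoint in $Z$, at which $\xi_k=0$ for $k>p$. Its midpoint has $|\xi_k|\le\epsilon_k/2$ for $k>p$. Let $I$ be the set of $n$ with $t+\sigma_n>0$ at the midpoint.

Suppose $I$ is infinite. Then the span of $\{d^k:k\in I\}$ has an infinite-dimensional subspace on which $\xi_1,\dots,\xi_p$ and $\sum_k\lambda_k\xi_k$ vanish. Each vector in this subspace affects only finitely many constraints in (5), all of them slack at the midpoint. This contradicts (2).

So $t+\sigma_n=0$ at the midpoint for all large $n$. Letting $n\to\infty$ gives $t=0$, and then (6) puts the midpoint in $Z$. The other endpoint is therefore in $Z$ as well.

Thus every point reached from $0$ has $t=0$ and $y_{j_0}=-\sum_k\lambda_k\xi_k\le\eta$, whereas $g$ has $t=y_{j_0}=1$. Finally, the cost $-t=-y_{j_0}-\sum_k\lambda_ky_{j_k}$ is admissible in (1). For this cost $0$ is nonoptimal and has no better neighbor. $\square$

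*Proof of Theorem 2.4.* Proposition 2.5 shows that (a) implies (b), which implies (c) and (d). Suppose (a) fails. If (R) fails, then (c) and (d) fail, with a starting point from which none of the gap can be closed. If (R) holds, Proposition 2.11 refutes (c) and (d) and gives the last assertion. $\square$

The theorem also applies with a fixed right-hand side. A *restriction* of a feasible region is a nonempty subset obtained by tightening bounds.

**Corollary 2.12.** Let $P$ be the feasible region of an instance. The Simplex method converges on every restriction of $P$, for all admissible costs, if and only if $L=\operatorname{span}(P-P)$ has FCD. Otherwise, the instances in the last assertion of Theorem 2.4 can be taken to be restrictions of $P$.

*Proof.* Sufficiency is Proposition 2.5. If FCD fails, it fails for a vector $x^1-x^2$ with $x^1,x^2\in P$. Extend these points to a dense sequence in $P$, and put $\bar x=\sum_k2^{-k}x^k$ and $w=s(\bar x)$. All differences $x^k-x^m$ lie in $N[w]\subseteq L$. So $N[w]$ has the same classes as $L$ and lacks FCD.

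Delete the columns with $w_j=0$ and multiply the others by $w_j$. This identifies $N[w]$ with the null space of a matrix with rows in $l_1$. Theorem 2.4 gives a region $P(l,u)$ with the asserted behavior and $|l|,|u|\le Cw$ for some $C$. Then $\bar x+C^{-1}P(l,u)$ is the required restriction. $\square$

Staircase models have finitely supported rows, so (1) makes sense for arbitrary $l,u\in R^\infty$. For this larger family of instances the condition is very restrictive.

**Corollary 2.13.** Let $A$ have finitely supported rows, and let $L$ be its null space in $R^\infty$. Discard the variables that vanish on $L$. The Simplex method converges on all instances with $l,u\in R^\infty$ if and only if the variables can be partitioned into blocks, each a finite union of classes of $L$, such that setting a vector of $L$ to zero outside any one block gives a vector of $L$.

*Proof.* For a positive sequence $d$, scaling columns lets us apply Theorem 2.4 to $L_d=\{z\in L:|z|\le Cd\text{ for some }C\}$. Thus convergence for all data means that every $L_d$ has FCD. This holds if the blocks exist.

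Conversely, choose a maximal set $T$ of indices whose coordinate functionals on $L$ are linearly independent. Then $z_i=\sum_{j\in T}\tau_{ij}z_j$ on $L$, with finite sums. Any finitely many entries of $z_T$ can be prescribed, and by taking limits all of $z_T$ can be. Let $e^j\in L$ correspond to the $j$th unit vector on $T$.

Every $g\in L$ of minimal nonempty support is short. To see this, choose $d$ so that $L_d$ contains $g$ and all $e^j$. Then $L_d$ has the same classes as $L$, and every vector of $L_d$ conforming to $g$ is a multiple of $g$. In particular each $e^j$ is short.

Choose one index $i$ from each class that misses $T$, and join it to $j\in T$ when $\tau_{ij}\ne0$. This bipartite graph has finite degrees. By König's lemma, an infinite component would contain an infinite path $j_1,i_1,j_2,i_2,\dots$ with $j_k\in T$, all of whose segments are shortest paths. Such a path has no chords. The vectors of $L$ vanishing at every $i_k$ and on $T\setminus\{j_1,j_2,\dots\}$ would therefore form a line, spanned by a vector that is nonzero at every $j_k$. That vector has minimal support and is not short, a contradiction. Hence the components are finite, and they give the blocks. $\square$

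The last step is a case of the known fact that a matroid whose circuits and cocircuits are all finite is a direct sum of finite matroids (see [2]).

## 3. Integer data

The instances above use real bounds. We now let $A$ be an integer matrix with finitely supported rows, and consider *integer instances*, in which $b,l,u$ are arbitrary integer sequences. A feasible $x$ is *basic in $R^\infty$* if no nonzero null vector in $R^\infty$ is supported where $s(x)>0$. The following is an infinite counterpart of the Hoffman–Kruskal theorem [8].

**Theorem 3.1.** For an integer matrix with finitely supported rows, the following are equivalent.

(a) Every integer instance has a feasible point with rational components.

(b) Every extreme point of every integer instance is basic in $R^\infty$.

(c) There are positive integers $k_j$, depending only on $A$, such that $k_jx_j$ is an integer for every $j$ and every extreme point $x$ of every integer instance.

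*Proof.* Let $\Gamma$ be the abelian group with generators $\gamma_j$ and relations $\sum_ja_{ij}\gamma_j=0$. Write $\langle T\rangle$ for the subgroup generated by $\{\gamma_j:j\in T\}$, and $o(j,T)$ for the order of $\gamma_j$ in $\Gamma_T=\Gamma/\langle T\rangle$.

Null vectors are homomorphisms from $\Gamma$ to $R$. Thus $o(j,T)$ is finite exactly when every null vector vanishing on $T$ vanishes at $j$. In that case $o(j,T)x_j$ is an integer whenever $Ax$ and $x_T$ are integral. Since extreme points exist, each of (b) and (c) implies (a). Consider the condition

(d) for each $j$, the finite values of $o(j,T)$ are bounded.

*(d) implies (b) and (c).* Let $k_j$ be the least common multiple of these values. Let $x$ be extreme, and let $T$ index the variables at their bounds. It suffices to show that each $o(j,T)$ is finite. Suppose that, say, $o(1,T)=\infty$.

Let $X_n$ be the projection of $\{y:Ay=b,\ y_T=x_T\}$ onto the first $n$ coordinates. Its intersection with the first $n$ bounds is a polytope. Write $(x_1,\dots,x_n)$ as an average of its vertices, and pad these with the remaining entries of $x$. We obtain probability measures on the compact box $[l,u]$ with mean $x$. Any weak limit is carried by the feasible region, and so is the point mass at $x$ by Bauer's characterization of extreme points [10]. Hence there are vertices $v^n$ tending to $x$.

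At $v^n$, choose tight variables that form a coordinate system on $X_n$. Since $y_1$ is not constant on $X_n$, releasing a suitable one gives a line $v^n+\tau g^n$ with $g^n_1=1$. Wherever a nonconstant variable is an integer on this line, integer variables determine $y_1$, so $k_1y_1$ is an integer. This includes $\tau=0$. A variable with positive slack at $v^n$ can therefore reach a bound only when $|\tau|\ge1/k_1$, which gives $|g^n_i|\le k_1s_i(v^n)$. Also $g^n$ vanishes on $T$. A subsequential limit is a null vector $g$ with $g_1=1$ and $|g|\le k_1s(x)$, contradicting extremality.

*(a) implies (d).* Suppose (d) fails for $j=1$. Call $T$ good if the finite values of $o(1,W)$, $W\supseteq T$, are unbounded. The empty set is good, and good sets have $o(1,T)=\infty$.

Given a good $T$ and an integer $n$, work in $\Gamma_T$. Choose a finite $U$ with $n<o(1,T\cup U)<\infty$, and shrink it until it is minimal with this order finite. Shrinking cannot decrease the order $D=o(1,T\cup U)$. The generators indexed by $U$ are now independent, and

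$$D\gamma_1=\sum_{e\in U}a_e\gamma_e,\qquad a_e\ne0.$$

We claim that $T\cup(U\setminus\{e\})$ is good for some $e\in U$. Otherwise, the displayed relation gives a common bound $B$ on the finite values of $o(e,W)$ for $e\in U$ and $W\supseteq T\cup(U\setminus\{e\})$.

Take any minimal $W$ with $o(1,T\cup W)$ finite. Its generators are also independent. The intersection of the rational spans of $\langle U\rangle$ and $\langle W\rangle$ contains $\gamma_1$. It is spanned by its vectors of minimal support in the basis indexed by $W$. For each such support $W'$, the group $\langle U\rangle\cap\langle W'\rangle$ is infinite cyclic, with a generator $v=\sum_{e\in U}v_e\gamma_e$. If $v_e\ne0$, then

$$|v_e|=o\big(e,T\cup W'\cup(U\setminus\{e\})\big)\le B.$$

So $D\gamma_1$ is a rational combination of elements of $\langle W\rangle$ drawn from a fixed finite subset of the free group $\langle U\rangle$. This bounds $o(1,T\cup W)$ independently of $W$. That contradicts the goodness of $T$ and proves the claim.

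Iterating gives good sets $T_1\subseteq T_2\subseteq\cdots$ and indices $e_n$ with $n<o(1,T_n\cup\{e_n\})<\infty$. Now let $T=\bigcup_nT_n$. By construction, $\gamma_1$ and the generators indexed by $T\setminus T_n$ are independent in $\Gamma_{T_n}$, where $\gamma_1$ and $\gamma_{e_n}$ have a common nonzero multiple. Therefore $o(1,T)=\infty$ and $o(1,T\cup\{e_n\})=o(1,T_n\cup\{e_n\})>n$.

It follows that a nonzero element of $\Gamma_T$ lies in only finitely many of the groups $\langle\{e_n\}\rangle$. Indeed, if it lies in one of them, then one of its multiples is a fixed nonzero multiple of $\gamma_1$, and this bounds $n$.

Let $K$ be the compact group of homomorphisms $\chi:\Gamma_T\to R/\mathbb Z$, and let $K_n$ be the subgroup where $\chi(\gamma_{e_n})=0$. By the preceding paragraph, the Fourier coefficients of the Haar measures of $K_n$ tend to those of $K$. Hence $\bigcup_nK_n$ is dense.

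Take a null vector $g$ with $g_T=0$ and $g_1=1$. Then every $g_{e_n}$ is nonzero. For each $k$ and each sign, the set

$$\{\chi:\chi\pm\tau g\in K_n\text{ for some }n\text{ and some }0<\tau<1/k\}$$

is open and dense. So is $\{\chi:\chi(\gamma_1)\ne r\}$ for each rational $r$. By Baire's theorem, some $\chi$ lies in all these sets. Represent it by $x\in[0,1)^\infty$, and consider the integer instance

$$Ay=Ax,\qquad y_T=0,\qquad0\le y\le1.$$

Every feasible $y$ satisfies $y_{e_n}=x_{e_n}+(y_1-x_1)g_{e_n}$. If $y_1\ne x_1$, the choice of $\chi$ puts an integer strictly between $x_{e_n}$ and $y_{e_n}$ for some $n$. This is impossible in $[0,1]$. Hence $y_1=x_1$ is irrational, and (a) fails. $\square$

## 4. Applications

We now specialize the convergence criterion to the two models considered in [6].

### 4.1. Infinite network flow problems

Consider a countable connected network without loops in which every arc lies on a finite cycle. Paths and cycles may use arcs in either direction. Let $\kappa_e>0$ be reference capacities whose sum over the arcs at each node is finite. We allow real demands and any flow bounds with $|l|,|u|\le C\kappa$ for some $C$. In the variables $x_e/\kappa_e$, the flow balance equations have rows in $l_1$.

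Say that a node set $X$ *drains* if there are $v\in X$ and $\delta>0$ such that, for every finite $F$ with $v\in F\subseteq X$, the arcs joining $F$ and $X\setminus F$ in either direction have total reference capacity at least $\delta$.

**Proposition 4.1.** The Simplex method converges on all instances of such a network if and only if there are no two disjoint node sets that drain.

*Proof.* Any arc tied to $e$ lies on every cycle through $e$. Thus classes are finite, and FCD asks for conformal sums of finitely supported circulations.

Suppose FCD fails. By Lemma 2.6, some nonzero circulation $z$ with $|z|\le C\kappa$ has no cycle flow conforming to it. Direct its supporting arcs along the flow, and take one such arc $(a,b)$. Let $X$ be the set of nodes reachable from $b$, and $Y$ the set of nodes from which $a$ is reachable. These are disjoint because there is no directed cycle.

If $b\in F\subseteq X$ and $F$ is finite, then at least $|z(a,b)|$ units enter $F$. As much must leave, and all of it goes to $X\setminus F$. So $X$ drains, and by symmetry so does $Y$.

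Conversely, suppose disjoint sets $X,Y$ drain at $v,v'$, with a common $\delta$. Apply the finite max-flow min-cut theorem within $X$, with $X\setminus F$ contracted to a sink and parallel arcs merged. As $F$ exhausts $X$, a subsequential limit gives a signed flow $z^X$ within $X$. It satisfies $|z^X|\le\kappa$ and has net outflow $\delta$ at $v$ and zero elsewhere. Define $z^Y$ similarly.

Add to $z^X-z^Y$ a flow of $\delta$ along a finite path from $v'$ to $v$. The result is a circulation that uses finitely many arcs between $X$ and its complement, and sends net flow $\delta$ into $X$. Every finitely supported circulation sends net flow zero into $X$. Hence FCD fails, and Theorem 2.4 completes the proof. $\square$

No set drains if every finite node set is contained in finite sets of arbitrarily small cut capacity, as happens when $\sum_e\kappa_e<\infty$. The Simplex method then converges for arbitrary real data, with degeneracy and infinite degrees allowed.

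Whenever the criterion holds, convergence survives finitely many side equations $\sum_ea_ex_e=\beta$ with $\sum_e|a_e|\kappa_e<\infty$. Indeed, let $z=\sum_kg^k$ be a conformal sum of finitely supported vectors, with $a\cdot z=0$. Put $\alpha_k=a\cdot g^k$ and $\sigma=\sum_k\alpha_k^+$. Keep the terms with $\alpha_k=0$, and replace the others by the vectors $(|\alpha_m|g^k+\alpha_kg^m)/\sigma$ over all pairs with $\alpha_k>0>\alpha_m$. This is a conformal decomposition into finitely supported null vectors of the enlarged system.

On the other hand, let $\kappa\equiv1$, so that degrees are finite. By König's lemma a set drains exactly when it contains an infinite path. Convergence for all real data then fails as soon as the network has two node-disjoint infinite paths. For such networks, some restriction on the data, such as the integrality in [14], is unavoidable.

### 4.2. Markov decision processes

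Consider a nonstationary process with finite state sets $S_n$, finite action sets, and discount factor $\alpha\in(0,1)$. Given summable positive numbers $\delta(s)$, the state-action frequencies $x\ge0$ satisfy

$$\sum_ax(s,a)-\alpha\sum_{s'\in S_{n-1}}\sum_{a'}p_{n-1}(s\mid s',a')\,x(s',a')=\delta(s),\qquad s\in S_n,\quad n\ge1,$$

with $S_0=\emptyset$. Their sum is $\sum_s\delta(s)/(1-\alpha)$, so the feasible region $P$ has the form (1) with redundant upper bounds. Each deterministic policy $\pi$ determines a BFS $x^\pi$ [6].

**Proposition 4.2.** Suppose each state has at least two actions, and some two deterministic policies differing in one state have frequencies differing in infinitely many components. Then for each $\eta\in(0,1)$ there are lower and upper bounds on the frequencies, a finitely supported cost, and a nonoptimal extreme point from which no finite sequence of pivots closes more than a fraction $\eta$ of the optimality gap.

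*Proof.* Switching away from action $a$ in state $s$ changes $x(s,a)$ and no variable of an earlier period. Hence variables of different periods are not tied in $L=\operatorname{span}(P-P)$, and all classes are finite.

Let $z=x^{\pi'}-x^\pi$ for the two given policies, which differ at $s$. By forward substitution, a null vector supported within the support of $z$ is determined by its entry at $(s,\pi'(s))$. It is therefore a multiple of $z$. Since $z$ is not short, $L$ lacks FCD, and Corollary 2.12 applies. $\square$

Thus, for these processes, no choice of pivot rule extends the convergence results of [5,7] to arbitrary bounds on the frequencies and arbitrary starting extreme points.
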